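# Even Repetition Is Enough: Bandits under Priming with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Under priming, an ad earns little until the user has seen it often enough (wear-in), and little again once it has been seen too often (wear-out). Efficient algorithms for this setting compete with a fixed mixture of arms, which leaves open how much more a carefully timed schedule can earn. We show that the answer depends on how the user forgets. If the forgetting curve is an integrable mixture of exponentials, such as a power law, then even spacing is exactly optimal among periodic schedules of an arm, for *every* response curve. When $K$ arms share one slot, timing is worth at most the revenue of a single arm, and hence at most a factor of two, which is sharp. This yields a polynomial-time learning algorithm with a guarantee against the best sequence of actions. If forgetting is faster than exponential, as with a sliding window, pulsing beats even spacing by an unbounded factor.

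## 1 INTRODUCTION

The response to an ad or a recommendation depends on how much of it the user has recently seen. Agrawal and Tulabandhula (2020) modelled this as a bandit problem in which an arm pays only when its number of plays in a sliding window lies between a random wear-in threshold and a random wear-out threshold. To handle both effects they introduced *compound arms*, which mix two arms at constant rates, and they measured regret against the best compound arm. They raised the possibility of weighting past plays unequally. They also listed the characterization of the right benchmark, and a theory for general temporal dependence, as open problems.

These problems lead to one question: *when is a compound arm nearly as good as the best schedule?* When it is, the platform only needs to learn how often to show each ad. Otherwise it faces a control problem whose state is the entire history. In marketing this is the choice between even and pulsed advertising, which has been studied through specific low-dimensional control models (Sasieni, 1971; Feinberg, 1992; Naik et al., 1998).

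Later bandit work competes with the best schedule, at a cost. For a window of length $N$, Malik et al. (2022) obtain regret $\tilde O(NK\sqrt T)$, and Awasthi et al. (2022) obtain a leading term $\tilde O(\sqrt{NKT})$ under pure wear-out. Both algorithms take exponential time. For weighted windows, Malik et al. (2023) prove a regret lower bound exponential in $N$, and then assume that repeating one arm forever is nearly optimal. Tang et al. (2021) treat discounted histories with Lipschitz responses and fractional allocations, but compete only with the best fixed allocation.

The closest structural results assume linearity or convexity. Leqi et al. (2021) and Darmasubramanian et al. (2026) study fatigue that is linear in an exponentially discounted count. The latter show that optimal ad times are evenly spaced away from the ends of the horizon. Regular sequences also minimize multimodular costs at a given density (Hajek, 1985), and evenly spaced points minimize a large class of pair energies (Cohn and Kumar, 2007). A response curve that rises and then falls, possibly with jumps, is outside these classes.

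**Our Results and Techniques:** We replace the window by a forgetting curve $w$. Our positive results hold whenever $w$ is integrable and completely monotone, that is, a mixture of exponentials.

- For one arm, even spacing at the best period is optimal for every response curve. No monotonicity, convexity, continuity or long-memory limit is needed (Theorem 1).
- For $K$ arms, the best schedule beats the best compound arm by at most the revenue of one arm (Theorem 2).
- A polynomial-time algorithm learns such a compound arm without knowing the response curves or $w$ (Theorem 3). For exponential and power-law memory with time scale $N$, its further long-run loss per round is $\tilde O(N^{-1/2})$, for any $K$.
- For curves that decay faster than exponentially, the advantage of pulsing is unbounded (Theorem 4).

The main new tool is an inequality. We charge each play the period of the evenly spaced schedule that would have produced the same exposure, and prove that the charges never add up to more than the elapsed time.

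| Forgetting curve | Worst ratio of best schedule to best compound arm |
|---|---|
| Completely monotone, one arm, real-valued times | exactly $1$ |
| Completely monotone, $K\ge2$ arms | exactly $2$, with additive gap at most one arm's revenue |
| Faster than exponential, time scale $\sigma$ | unbounded as $\sigma\to\infty$ |
| Window of length $\sigma$ | at least $(1-o(1))\ln\sigma$ |

*Table 1: What timing can gain.*

## 2 PROBLEM DEFINITION

There are $K$ arms and $T\ge 2$ rounds. In round $t$ the platform plays an arm $J_t$, or leaves the slot empty and earns nothing.

**Priming Effect:** A *forgetting curve* is a non-increasing function $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $0<M:=\int_0^\infty w<\infty$. The *exposure* of arm $j$ in round $t$ is
$$f_{t,j}=\sum_{k=1}^{t}w(t-k)\,\mathbb I[J_k=j].$$
If $J_t=j$, the platform observes only its reward
$$X_t=R_{t,j}\,\mathbb I[D_{t,j}\le f_{t,j}\le Z_{t,j}].$$
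Here $R_{t,j}\in[0,1]$, $D_{t,j}$ and $Z_{t,j}$ are fresh independent draws from unknown distributions that depend on $j$. Apart from the empty slot, the model of Agrawal and Tulabandhula is the case $w=\mathbb I_{[0,N]}$.

The *response curve* $h_j(s)$ is the mean reward of arm $j$ at exposure $s\ge 1$. Put
$$S(p)=\sum_{k\ge1}w(kp),\qquad W=1+S(1).$$
An arm played every $p$ time units has steady exposure $1+S(p)$, and no exposure $f_{t,j}$ exceeds $W$.

We assume $D_{t,j}\le a_j<b_j\le Z_{t,j}$ for unknown constants with $a_j\ge 1$ and $b_j\le W$. Then $h_j$ is non-decreasing on $[1,b_j]$ and non-increasing on $[a_j,\infty)$. We call a curve of this shape a *priming curve*. Some of our results hold for arbitrary $h_j:[1,\infty)\to[0,1]$.

*The class of forgetting curves:* The curve $w$ is *completely monotone* if
$$w(t)=\int e^{-\theta t}\,\nu(d\theta)$$
for a probability measure $\nu$ on $(0,\infty)$. Examples are the exponential carryover of Nerlove and Arrow (1962), sums of short-term and long-term memories, power laws $(1+t/\sigma)^{-\alpha}$ with $\alpha>1$, and $\exp(-(t/\sigma)^\gamma)$ with $0<\gamma\le1$ (Pollard, 1946). For such a curve, $S$ is a decreasing bijection of $(0,\infty)$. We define its time scale as $N=w(1)/|w'(1)|$.

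*Compound arms:* A *compound arm* is a set $A$ of arms together with real periods $p_j\ge1$ for $j\in A$. Write $g_j(p)=h_j(1+S(p))$. The *load* of the compound arm is $\sum_{j\in A}1/p_j$, and its *value* is $\sum_{j\in A}g_j(p_j)/p_j$. Let $V$ be the supremum of the value over compound arms of load at most $1$. Let
$$r=\max_j\,\sup_{p\ge1}\frac{g_j(p)}{p}\le V$$
be the largest revenue per round of one evenly spaced arm. The value ignores collisions between arms, which the algorithm of Section 4 resolves.

**Goal:** Let $\mathrm{OPT}_T$ be the largest expected reward of any sequence of $T$ actions. Exposures depend only on actions, so no adaptive policy earns more. We want to control
$$R_T=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^T X_t .$$

## 3 A SINGLE ARM

Throughout Sections 3 and 4, $w$ is completely monotone. In this section one arm is played at arbitrary real times. The *effective period* of a play with exposure $s$ is the number $p$ for which $1+S(p)=s$, with $p=\infty$ if $s=1$.

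**Theorem 1.** *Let $(t_i)_{i\in\mathbb Z}$ be strictly increasing, with $t_{i+n}=t_i+Q$ for all $i$. Let $s_i=\sum_{k\le i}w(t_i-t_k)$, and let $p_i$ be the corresponding effective period. Then*
$$\sum_{i=1}^n p_i\le Q .$$
*Equality holds if and only if $w$ is a single exponential or the times are evenly spaced.*

**Corollary 1.** *For every such schedule and every function $F:(1,\infty)\to\mathbb R$,*
$$\frac1Q\sum_{i=1}^nF(s_i)\le\sup_{p>0}\frac{F(1+S(p))^+}{p}.$$

Indeed, if $c$ denotes the right side, then $F(s_i)\le c\,p_i$ for each $i$. Take $F=h-\lambda$, where $\lambda$ is the price of an impression. The corollary then says that no periodic pattern of bursts and pauses earns a higher rate of profit than can be had by even spacing or by not advertising.

To prove the theorem, we view the same schedule through each exponential in the mixture. Let $\psi(z)=1/(e^z-1)$, so that $S(p)=\int\psi(\theta p)\,\nu(d\theta)$. Define $q_i(\theta)$ by
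$$\psi(\theta q_i(\theta))=\sum_{k<i}e^{-\theta(t_i-t_k)} .$$
This is the effective period of play $i$ for a user who forgets at rate $\theta$. The first lemma says that these periods have the same sum at every rate, and are more spread out at faster rates.

**Lemma 1.** *Let $\Pi(\theta,c)=\sum_{i=1}^n(q_i(\theta)-c)^+$. Then $\Pi(\theta,0)=Q$ for every $\theta$, and $\Pi(\theta,c)$ is non-decreasing in $\theta$ for every $c>0$.*

The second lemma relates the mixture to its components.

**Lemma 2.** *There are probability measures $(\nu_x)_{x>0}$ on $(0,\infty)$, stochastically non-increasing in $x$, such that for every $i$,*
$$p_i\le\int_0^\infty\nu_x\{\theta:q_i(\theta)>x\}\,dx .$$
*Equality requires $q_i(\theta)=p_i$ for $\nu$-almost every $\theta$.*

**Outline of the proof of Theorem 1:** By Lemma 2, it suffices to count the periods $q_i(\theta)$ that exceed $x$, with $\theta$ drawn from $\nu_x$, and to integrate over $x$. A fixed $\theta$ would give exactly $Q$. For small $x$, the measure $\nu_x$ favors fast rates, whose wide spread puts more periods below $x$. For large $x$ it favors slow rates, whose narrow spread puts fewer periods above $x$. Both effects lower the integral, and a summation by parts makes this exact. Complete proofs are in Appendix A.2.

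## 4 MANY ARMS

We return to integer rounds, with at most one play per round.

**Benchmark Policy:** We compare with $\mathrm{OPT}_T$ and allow compound arms of any size and any weights. Equally weighted pairs would not suffice, even for a window with $a\le N/2<b$. For example, take $D\equiv1$ and $Z\equiv b>(N+1)/2$. A cycle of $N+1$ rounds that gives $b$ rounds to the best arm and the rest to the second is always paid. It therefore beats alternation whenever the two means differ.

Put $a=\max_j a_j$ and
$$\Gamma=\min\Big\{r,\ \frac{a+K}{W}\Big\}.$$

**Theorem 2.**

*(a) For arbitrary response curves, $\limsup_{T\to\infty} \mathrm{OPT}_T/T\le V+r\le2V$.*

*(b) For priming curves, $\limsup_{T\to\infty} \mathrm{OPT}_T/T\le V+\Gamma$.*

*(c) The factor $2$ cannot be lowered, even for two arms with priming curves.*

The quantity $\Gamma$ is small in two complementary situations. If every ad is fully worn out above exposure $\delta W$, then $r\le\delta$, however many ads there are. If $K$ and the wear-in thresholds are small compared with $W$, then the second term is small, whatever the wear-out.

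Algorithm 1 learns a good compound arm. Its inputs are an accuracy $\epsilon$ and an integer wash-out time $L$ such that
$$\sum_{k\ge L}w(k)\le\epsilon^2. \tag{1}$$
It uses no other information about $w$, and it does not need to know $T$.

> **Algorithm 1: SPACED-UCB**
>
> **Input:** $K$, $\epsilon$, $L$.
>
> **Initialization:** The grid consists of the $G=1+\lfloor\epsilon^{-1}\ln L\rfloor$ periods $1,e^{\epsilon},e^{2\epsilon},\dots$ that are at most $L$. A *cell* is a pair $c=(j,p)$ of an arm and a grid period. Each cell has an optimistic value $U_c=1$ and a deficit $\Delta_c=0$. Set $B=\epsilon^{-1}\ln(1/\epsilon)$.
>
> Repeat the following phase, numbering its rounds from $1$.
>
> 1. *Choose a Compound Arm.* Among compound arms with grid periods and load at most $1$, choose one whose optimistic value $\sum_jU_{(j,p_j)}/p_j$ is at least $e^{-\epsilon}$ times the maximum.
> 2. *Play Arms.* If $m\ge1$ chosen arms have period $p$, issue requests at times $p/m,2p/m,\dots$ and assign them to these arms cyclically. In round $t$, serve the oldest unserved request of this phase issued by time $t$. If there is none, leave the slot empty.
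> 3. *Update the Optimistic Values.* A play in a round $t\ge L+G$ of the phase is *settled*. After a settled play of cell $c$ with reward $X$, add $e^{-\epsilon}U_c-X$ to $\Delta_c$. If $\Delta_c>B$, multiply $U_c$ by $e^{-\epsilon}$, reset $\Delta_c$ to $0$, and end the phase.

Step 1 is an approximate multiple-choice knapsack problem. Each round therefore takes $\mathrm{poly}(K,1/\epsilon,\log L)$ arithmetic operations.

**Theorem 3.** *Let $0<\epsilon\le1/20$ and let $L$ satisfy (1). Suppose that $G\le\epsilon N$, and that all arms have priming curves with $b_j\ge e^{8\epsilon}a_j$. Then Algorithm 1 satisfies*
$$R_T\le13\,\epsilon\,\mathrm{OPT}_T+\min\Big\{\Gamma T,\ \tfrac12\mathrm{OPT}_T\Big\}+O\Big(\frac{KL\ln L\,\ln T}{\epsilon^2}\Big).$$

**Corollary 2.** *Suppose $b_j\ge2a_j$ for all $j$, and $N\ge 2$. For $w(t)=e^{-t/N}$, suitable inputs give*
$$R_T\le\Gamma T+\tilde O\big((KN)^{1/3}T^{2/3}+T/\sqrt N\big).$$
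*For a power law with a fixed exponent $\alpha>1$, suitable inputs give $\limsup_T R_T/T\le\Gamma+O(\sqrt{\ln N/N})$.*

For a fixed instance these bounds are not sublinear in $T$. They are approximation guarantees against the unrestricted optimum, and the loss per round vanishes as $\Gamma\to0$ and $N\to\infty$. By Theorem 2(c), some term of the kind $\Gamma T$ is unavoidable when the optimum is replaced by a compound arm.

The proofs use three lemmas. The first carries Theorem 1 over to finite, non-periodic schedules.

**Lemma 3.** *Let $\epsilon>0$ and $P\ge1$, and let the integer $L$ satisfy $\sum_{k\ge L}w(k)\le\epsilon S(P)$. In any schedule of $T$ rounds, the effective periods of the plays of any one arm satisfy*
$$\sum_i\min(p_i,P)\le H:=(1+\epsilon)(T+L).$$

In the next two lemmas, $P=S^{-1}(\epsilon)$ and $L$ satisfies (1), so Lemma 3 applies.

**Lemma 4.** *Let $\epsilon\le1/2$, and suppose all arms have priming curves with $b_j\ge a_j+\epsilon$. For every $\beta\in(0,1]$ there is a compound arm with periods in $[1,P]$, load at most $\beta$, and value at least $\beta\,\mathrm{OPT}_T/H-\Gamma$.*

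**Outline of the proof:** By Lemma 3, the effective periods of an optimal schedule give a feasible point of a linear program. Programs of this type are used for bandits whose reward depends only on the time since the last play (Kleinberg and Immorlica, 2018; Papadigenopoulos et al., 2022). As in that work, a vertex has at most one fractional arm, and removing it costs at most $r$.

The bound $(a+K)/W$ comes from a separate argument, based on a known convexity inequality for completely positive kernels. See Clément and Nohel (1981) for these kernels, and Lee (2026) for their role in price impact models with monotone responses.

**Lemma 5.** *Under the assumptions of Theorem 3, every request is served within time $G$, unless the phase ends first. Every settled play of an arm with chosen period $p\le P$ has effective period in $[e^{-3\epsilon}p,\,e^{3\epsilon}p]$.*

**Outline of the proof:** Arms with the same period form one evenly spaced stream. The queue thus has at most $G$ streams, whatever $K$ is. A delay of at most $G$ changes each memory weight by a factor of at most $e^{G/N}$. Waiting for earlier phases to fade follows Tang et al. (2021).

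Only the bound $(a+K)/W$ uses the fact that all arms share one forgetting curve. Theorem 2(a), and Theorem 3 with $r$ in place of $\Gamma$, hold with the same proofs when each arm has its own completely monotone curve satisfying the hypotheses.

## 5 FASTER FORGETTING

A completely monotone curve decays at most exponentially fast. Beyond that speed, compound arms lose every constant-factor guarantee.

**Theorem 4.** *Let $w_0$ be a forgetting curve with $e^{ct}w_0(t)\to0$ as $t\to\infty$ for every $c>0$, and let $w(t)=w_0(t/\sigma)$. Fix $K$, and give every arm the response curve $h(s)=\min(1,2/s)$. Then*
$$\liminf_{T\to\infty}\frac{\mathrm{OPT}_T}{TV}\longrightarrow\infty\qquad\text{as }\sigma\to\infty .$$
*For a window of integer length $\sigma$, this ratio is at least $(1-o(1))\ln\sigma$.*

**Outline of the proof:** A burst of $n$ plays from a cold start earns about $2\ln n$. Exponential memory needs time of order $\sigma\ln n$ to forget the burst, which cancels the gain. Faster forgetting erases it in time $o(\sigma\ln n)$. The proof is in Appendix A.3.

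The family $\exp(-(t/\sigma)^\gamma)$ therefore has a sharp transition at $\gamma=1$. For $\gamma\le1$, even spacing of an arm is optimal for every response curve. For each $\gamma>1$, it can lose an arbitrarily large factor.

## 6 CONCLUSION

Whether timing matters under priming depends on the forgetting curve. Under completely monotone forgetting, the frequencies of the arms determine the optimal reward up to the revenue of one arm, and good frequencies can be learned efficiently when memory is long. The sliding window lies on the other side of the divide.

Several questions remain. We do not know the exact class of curves for which Theorem 1 holds. Non-integrable power laws have no steady state and need a different benchmark. We have also not shown that the terms $T/\sqrt N$ and $(KN)^{1/3}T^{2/3}$ in Corollary 2 are the best possible for efficient algorithms.

## A APPENDIX

### A.1 PRELIMINARIES

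Let $w$ be completely monotone, so that $M=\int\theta^{-1}\nu(d\theta)$. Define
$$\kappa(\theta,x)=-\frac{\partial}{\partial x}\psi(\theta x)=\frac{\theta}{4\sinh^2(\theta x/2)}\le\frac1{\theta x^2}.$$
This bound justifies differentiating $S$ under the integral. We record three facts.

**(F1)** The function $|S'(x)|=\int\kappa(\theta,x)\,\nu(d\theta)$ is positive and strictly decreasing. Also $M/p\le1+S(p)\le1+M/p$. These two inequalities hold for every forgetting curve, by comparing the sum with an integral.

**(F2)** The function $pS(p)$ is non-increasing and $p(1+S(p))$ is non-decreasing. This follows because $z/(e^z-1)$ decreases and $z/(1-e^{-z})$ increases. In particular, for $c\ge1$,
$$S(p/c)\ge cS(p)\qquad\text{and}\qquad S(cp)\le S(p)/c .$$

**(F3)** The curve $w$ is log-convex, by Hölder's inequality. Hence $|\ln w(x)-\ln w(y)|\le|x-y|/N$ for $x,y\ge1$.

We also use three published results.

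- **Kaluza (1928).** If $(w_k)_{k\ge0}$ is positive and log-convex with $w_0=1$, there are $c_m\ge0$ such that $w_k=\sum_{m=1}^kc_mw_{k-m}$ for all $k\ge1$.
- **Lawler (1979).** The knapsack problem in which at most one item is chosen from each class has a fully polynomial approximation scheme.
- **Ville's inequality.** A non-negative supermartingale started at $1$ reaches level $x$ with probability at most $1/x$.

### A.2 ADDITIONAL PROOFS

In the setting of Theorem 1, let $d_i=t_i-t_{i-1}$. Each $q_i(\theta)$ is continuous in $\theta$ and lies between the smallest and the largest gap. The sequences $d_i$, $p_i$ and $q_i(\theta)$ have period $n$.

**Proof of Lemma 1.** Fix $\theta$, and write $q_i=q_i(\theta)$ and $y_i=\psi(\theta q_i)$. By definition, $y_i=e^{-\theta d_i}(1+y_{i-1})$. The identity $\psi(z)=e^{-z}(1+\psi(z))$ gives $y_i=e^{-\theta q_i}(1+y_i)$. We equate these expressions and take logarithms. Since the derivative of $-\theta^{-1}\ln(1+\psi(\theta x))$ is $\psi(\theta x)$, we obtain
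$$d_i=q_i+\int_{q_{i-1}}^{q_i}\psi(\theta x)\,dx. \tag{2}$$
Summing over a period gives $\sum_{i=1}^n q_i=Q$.

The second claim is proved in the style of a discrete entropy inequality (cf. Crandall and Majda, 1980). Fix $\theta<\theta'$ and $c>0$. Put $u_i=q_i(\theta)$, $v_i=q_i(\theta')$ and
$$E_i=\int_c^{u_i}\psi(\theta x)\,dx-\int_c^{v_i}\psi(\theta'x)\,dx .$$
Applying (2) at both rates gives
$$E_i-E_{i-1}=v_i-u_i. \tag{3}$$
We claim that
$$(v_i-c)^+-(u_i-c)^+\ge\mathbb I[E_i>0]\,(v_i-u_i). \tag{4}$$
Both cases below use $\psi(\theta x)>\psi(\theta'x)>0$.

*Case $E_i\le0$.* The claim is immediate if $u_i\le c$. If $u_i>c$, then
$$\int_c^{v_i}\psi(\theta'x)\,dx\ge\int_c^{u_i}\psi(\theta x)\,dx\ge\int_c^{u_i}\psi(\theta'x)\,dx .$$
So $v_i\ge u_i$, and (4) holds.

*Case $E_i>0$.* Here (4) is equivalent to $(c-v_i)^+\ge(c-u_i)^+$, which is immediate if $u_i\ge c$. If $u_i<c$, then
$$\int_c^{v_i}\psi(\theta'x)\,dx<\int_c^{u_i}\psi(\theta x)\,dx\le\int_c^{u_i}\psi(\theta'x)\,dx .$$
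So $v_i<u_i$, and (4) holds.

By (3), the right side of (4) is at least $E_i^+-E_{i-1}^+$. Summing over a period gives $\Pi(\theta',c)\ge\Pi(\theta,c)$. ∎

**Proof of Lemma 2.** Define the probability measures
$$\nu_x(d\theta)=\frac{\kappa(\theta,x)}{|S'(x)|}\,\nu(d\theta).$$
We have $\partial_x\ln\kappa(\theta,x)=-\theta\coth(\theta x/2)$, which is decreasing in $\theta$. So for $x<x'$, the density $d\nu_{x'}/d\nu_x$ is decreasing in $\theta$. Hence $\nu_{x'}$ is stochastically at most $\nu_x$.

Write $p_i=\int_0^\infty\mathbb I[p_i>x]\,dx$. By Fubini's theorem,
$$
\begin{aligned}
\int_0^\infty\nu_x\{\theta: q_i(\theta)>x\}\,dx-p_i
&=\int\nu(d\theta)\int_{p_i}^{q_i(\theta)}\frac{\kappa(\theta,x)}{|S'(x)|}\,dx\\
&\ge\frac1{|S'(p_i)|}\int\nu(d\theta)\int_{p_i}^{q_i(\theta)}\kappa(\theta,x)\,dx\\
&=\frac1{|S'(p_i)|}\int\big[\psi(\theta p_i)-\psi(\theta q_i(\theta))\big]\,\nu(d\theta).
\end{aligned}
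$$
The last integral equals $S(p_i)-(s_i-1)=0$. The inequality holds for each $\theta$ and for either orientation of the inner integral, because $1/|S'|$ is strictly increasing. For the same reason it is strict at every $\theta$ with $q_i(\theta)\ne p_i$. ∎

**Proof of Theorem 1.** Let $C(\theta,x)$ be the number of $i\in\{1,\dots,n\}$ with $q_i(\theta)>x$. Then
$$\int_c^{c'}C(\theta,x)\,dx=\Pi(\theta,c)-\Pi(\theta,c').$$
We first show that every non-increasing function $\Theta:(0,\infty)\to(0,\infty)$ satisfies
$$\int_0^\infty C(\Theta(x),x)\,dx\le Q. \tag{5}$$
Fix $\eta>0$ and put $\theta_m=\Theta(m\eta)$. By Lemma 1,
$$
\begin{aligned}
\int_0^\infty C\big(\Theta(\eta\lceil x/\eta\rceil),x\big)\,dx
&=\sum_{m\ge1}\big[\Pi(\theta_m,(m-1)\eta)-\Pi(\theta_m,m\eta)\big]\\
&=Q-\sum_{m\ge1}\big[\Pi(\theta_m,m\eta)-\Pi(\theta_{m+1},m\eta)\big]\le Q .
\end{aligned}
$$
The sums are finite, since $\Pi(\theta,c)=0$ once $c$ exceeds the largest gap. As $\eta\to0$, we have $\Theta(\eta\lceil x/\eta\rceil)\to\Theta(x)$ for almost every $x$. The function $C(\cdot,x)$ is lower semicontinuous, so Fatou's lemma gives (5).

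For $u\in(0,1)$, let $\Theta_u(x)$ be the $u$-quantile of $\nu_x$. It is non-increasing in $x$. By Lemma 2 and (5),
$$\sum_{i=1}^np_i\le\int_0^\infty\!\!\int C(\theta,x)\,\nu_x(d\theta)\,dx=\int_0^1\!\!\int_0^\infty C(\Theta_u(x),x)\,dx\,du\le Q .$$

Equality is clear for even spacing, and it holds for a single exponential by Lemma 1. Conversely, suppose that equality holds and $\nu$ is not a point mass. By Lemma 2, there are $\theta<\theta'$ with $q_i(\theta)=q_i(\theta')=p_i$ for all $i$. By (3), the quantity
$$E_i=\int_c^{p_i}[\psi(\theta x)-\psi(\theta'x)]\,dx$$
does not depend on $i$. The integrand is positive, so all $p_i$ are equal. Then (2) gives $d_i=p_i$ for all $i$. ∎

**Proof of Lemma 3.** Assume the arm is played at least once, and repeat its schedule in both directions with period $T+L$. Seen from an original play, the added earlier plays have distinct integer ages of at least $L$. They raise its exposure by at most $\epsilon S(P)$.

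Put $m_i=\min(p_i,P)$, and let $\tilde p_i$ be the effective period in the periodic schedule. By (F2),
$$S(\tilde p_i)\le(1+\epsilon)S(m_i)\le S\big(m_i/(1+\epsilon)\big).$$
Hence $m_i\le(1+\epsilon)\tilde p_i$. Theorem 1 gives $\sum_i\tilde p_i\le T+L$. ∎

**Proof of Lemma 4.** Note that $P\ge1$, because $S(1)\ge b_j-1\ge\epsilon$. Fix an optimal schedule. We give one construction for each term in $\Gamma$.

*Loss $r$.* Let $p_{j,i}\ge1$ be the effective period of the $i$-th play of arm $j$, and let $m_{j,i}=\min(p_{j,i},P)$. Since $h_j$ is non-decreasing on $[1,1+\epsilon]$,
$$\sum_{j,i}g_j(m_{j,i})\ge\mathrm{OPT}_T. \tag{6}$$
Consider the linear program
$$\max_{z\ge0}\ \sum_{j,i}z_{j,i}\frac{g_j(m_{j,i})}{m_{j,i}}\quad\text{subject to}\quad\sum_iz_{j,i}\le1\ \ \text{for all }j,\qquad\sum_{j,i}\frac{z_{j,i}}{m_{j,i}}\le\beta .$$
The point $z_{j,i}=\beta m_{j,i}/H$ is feasible, by Lemma 3 and because there are at most $T\le H$ plays. By (6), its value is at least $\beta\,\mathrm{OPT}_T/H$.

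The feasible set is a product of simplices cut by one half-space. An optimal vertex therefore lies on a face of the product of dimension at most one. So for all arms but at most one, the vector $(z_{j,i})_i$ is zero or a unit vector. Delete the exceptional arm, which contributes at most $r$. The remaining arms form the required compound arm.

*Loss $(a+K)/W$.* Extend the schedule to all $t\in\mathbb Z$ by empty slots. Fix $j$, and write $u_t=\mathbb I[J_t=j]$ and $s_t=f_{t,j}$. By (F3), Kaluza's theorem applies to $w_k=w(k)$. It gives $s_t=u_t+\sum_mc_ms_{t-m}$. Summing Kaluza's identity over $k$ gives $\sum_mc_m=1-1/W$. Therefore
$$u_t=\frac{s_t}{W}+\sum_{m\ge1}c_m(s_t-s_{t-m}). \tag{7}$$

Let $\bar h_j(s)=h_j(\max(s,b_j))$ for $s\ge0$. This function is non-increasing and is at least $h_j$ on $[1,\infty)$. Its primitive $I_j(s)=\int_0^s\bar h_j$ is concave, so
$$(s_t-s_{t-m})\,\bar h_j(s_t)\le I_j(s_t)-I_j(s_{t-m}).$$
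Multiply (7) by $\bar h_j(s_t)$ and sum over $t$. All sums converge absolutely, since $\sum_ts_t\le WT$, and the terms involving $I_j$ cancel. Summing over $j$ gives
$$\mathrm{OPT}_T\le\sum_{t\ge1}\Psi(f_{t,1},\dots,f_{t,K}),\qquad\text{where }\Psi(y)=\frac1W\sum_jy_j\bar h_j(y_j).$$

By (1), the rounds $t>T+L$ contribute at most $T\epsilon^2/W$. Also $\sum_jf_{t,j}\le W$ and $\Psi(\beta y)\ge\beta\Psi(y)$. Take the best round $t\le T+L$ and scale its exposures by $\beta$. This gives a vector $y\ge0$ with
$$\sum_jy_j\le\beta W\qquad\text{and}\qquad\Psi(y)\ge\beta\,\mathrm{OPT}_T/H-\epsilon^2/W .$$

Call $j$ *cold* if $0<y_j<a_j+\epsilon$. On the closure of this range, $\Psi$ is linear in $y_j$. While two arms are cold, move mass to the one with the larger slope until one of them is no longer cold. This does not decrease $\Psi$. If one cold arm remains, set its coordinate to zero, at a cost of at most $(a+\epsilon)/W$.

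Every remaining positive $y_j$ lies in $[a_j+\epsilon,W]$. Give that arm the period $p_j=S^{-1}(y_j-1)\in[1,P]$. Then $g_j(p_j)=\bar h_j(y_j)$, and (F2) gives
$$\frac{y_j-1}{W}\le\frac1{p_j}\le\frac{y_j}{W}.$$
So the load is at most $\beta$, and each of these arms loses at most $1/W$ relative to $\Psi$. The total loss is at most $(\epsilon^2+a+\epsilon+K-1)/W\le(a+K)/W$. ∎

**Proof of Theorem 2.** For (b), apply Lemma 4 with $\beta=1$. Let $T\to\infty$ and then $\epsilon\to0$.

For (a), fix any $\epsilon>0$ and $P\ge1$, and choose $L$ as in Lemma 3. Each arm has at most $H/P$ plays with effective period above $P$. So for arbitrary curves, (6) holds with $\mathrm{OPT}_T-KH/P$ on the right. The first construction in the proof of Lemma 4, with $\beta=1$, then gives
$$V\ge\mathrm{OPT}_T/H-K/P-r .$$
Let $T\to\infty$, and then $\epsilon\to0$ and $P\to\infty$.

For (c), fix $\eta\in(0,1/8)$ and let $\sigma$ be a large integer. Take
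$$w(t)=M\Big(\frac{4\eta}{\sigma}e^{-t/\sigma}+\frac{1-4\eta}{\sigma^3}e^{-t/\sigma^3}\Big),$$
with $M$ chosen so that $w(0)=1$. Then $\int w=M$, and $M\to\infty$ as $\sigma\to\infty$. Each of two arms pays $1$ at exposures in $[(\frac12+\eta)M,(\frac12+3\eta)M]$ and $0$ elsewhere.

By (F1), an arm that is paid in a compound arm has $\frac12+\eta-\frac1M\le\frac1p\le\frac12+3\eta$. For large $\sigma$ only one arm can be paid, so $V\le\frac12+3\eta$.

Now alternate the arms in blocks of $\sigma^2$ rounds. In the long run, the slow exponential contributes $(\frac12-2\eta+o(1))M$ to each exposure, uniformly over the block. After the first $\sigma^{3/2}$ rounds of a block, the fast exponential contributes $(4\eta+o(1))M$ to the exposure of the arm being played. The total is $(\frac12+2\eta+o(1))M$, so the reward per round tends to $1$ as $\sigma\to\infty$. Finally let $\eta\to0$. ∎

**Proof of Lemma 5.** The queue is deterministic within a phase, so we may analyze it as if the phase never ended. Let a request issued at time $\tau$ be served in round $t$. Let $t_0$ be the last empty round before $t$, or $0$ if there is none.

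The requests served in rounds $t_0+1,\dots,t$ were all issued in $(t_0,\tau]$. There are at most $G$ evenly spaced streams, with total rate at most $1$. Hence $t-t_0\le\tau-t_0+G$, that is, $t-\tau\le G$.

Suppose this play is settled, so that $\tau\ge L$, and that its arm has period $p\le P$. Let $1+y$ be its exposure. The earlier requests of this arm in the phase were issued at the times $\tau-kp>0$. The corresponding plays have ages that are at least $1$ and within $G$ of $kp$. By (F3) and $G\le\epsilon N$, their weights are within a factor $e^{\pm\epsilon}$ of $w(kp)$.

The terms of $S(p)$ with $kp\ge\tau$ sum to at most $\epsilon^2$ by (1), because the integers $\lfloor kp\rfloor$ are distinct and at least $L$. Plays from earlier phases also contribute at most $\epsilon^2$. Since $S(p)\ge\epsilon$, we obtain
$$e^{-3\epsilon}S(p)\le e^{-\epsilon}(1-\epsilon)S(p)\le y\le(e^{\epsilon}+\epsilon)S(p)\le e^{3\epsilon}S(p).$$
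By (F2), this implies $S(e^{3\epsilon}p)\le y\le S(e^{-3\epsilon}p)$. ∎

**Proof of Theorem 3.** Let $P=S^{-1}(\epsilon)$. By (1) we have $S(L)\le\epsilon^2$, so $P\le L$. For a cell $c=(j,p)$ with $p\le P$, define
$$\underline g_c=\inf\{g_j(q):e^{-3\epsilon}p\le q\le e^{3\epsilon}p\}.$$
Set $\underline g_c=0$ if $p>P$. By Lemma 5, every settled play of $c$ has conditional mean at least $\underline g_c$. Let $\underline V$ be the maximum of $\sum_j\underline g_{(j,p_j)}/p_j$ over compound arms with grid periods and load at most $1$.

*Step 1: rounding to the grid.* We claim that for each $j$ and each $p\in[1,P]$ there is a grid period $\hat p$ with
$$|\ln(\hat p/p)|\le4\epsilon\qquad\text{and}\qquad\underline g_{(j,\hat p)}\ge g_j(p).$$
The exposures in $[a_j+\epsilon,b_j]$ correspond to an interval of periods $[p',p'']\subseteq[1,P]$, on which $g_j$ is maximal. By (F2), $p''/p'\ge b_j/(a_j+\epsilon)\ge e^{7\epsilon}$.

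By the shape of a priming curve, $g_j\ge g_j(p)$ on the convex hull of $\{p\}\cup[p',p'']$. This hull contains an interval of logarithmic length $7\epsilon$ that contains $p$. The central part of that interval, of logarithmic length $\epsilon$, contains a grid period. That period satisfies the claim.

Apply the claim to the compound arm of Lemma 4 with $\beta=e^{-4\epsilon}$. After rounding, its load is at most $1$. Apply the claim also to single arms. The supremum defining $r$ can be restricted to $[1,P]$, since $g_j(p)\le g_j(P)$ for $p>P$. With $Y=e^{-4\epsilon}\mathrm{OPT}_T/H$, and using $r\ge\Gamma$, we get
$$\underline V\ge e^{-4\epsilon}\max\{Y-\Gamma,\ r\}\ge e^{-4\epsilon}\max\{Y-\Gamma,\ Y/2\}. \tag{8}$$

*Step 2: optimism.* Fix a cell $c$, and consider the first moment, if any, at which $U_c\le\underline g_c$. At that moment $\Delta_c=0$ and $U_c\ge e^{-\epsilon}\underline g_c$. Until $U_c$ next changes, every settled reward $X$ of $c$ satisfies
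$$\mathbb E[e^{-\epsilon X}\mid\text{past}]\le1-(1-e^{-\epsilon})U_c\le\exp(-\epsilon e^{-\epsilon}U_c).$$
So $e^{\epsilon\Delta_c}$ is a supermartingale during this time. By Ville's inequality, $U_c$ is lowered again with probability at most $e^{-\epsilon B}=\epsilon$. The final value of $U_c$ therefore has expectation at least $(1-\epsilon)e^{-\epsilon}\underline g_c$.

Let $v_{\min}$ be the smallest optimistic value of a compound arm chosen in any phase. Optimistic values only decrease. Comparing each choice with the compound arm that attains $\underline V$ gives
$$\mathbb E\,v_{\min}\ge(1-\epsilon)e^{-2\epsilon}\,\underline V. \tag{9}$$

*Step 3: collecting the optimistic value.* Since $\Delta_c\le TU_c$ and $B>1$, the value $U_c$ can be lowered only while $U_c>1/T$. So each cell takes at most $2+\epsilon^{-1}\ln T$ values. Put $\Phi=KG(2+\epsilon^{-1}\ln T)$. There are at most $\Phi$ phases.

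A deficit never exceeds $B+1$. Summing over all cells and all their values gives
$$\sum_tX_t\ge e^{-\epsilon}\sum_{\text{settled plays}}U_c-(B+1)\Phi,$$
where $U_c$ is the optimistic value of the played cell at the time of the play.

Consider a phase of $\ell$ rounds whose compound arm has optimistic value $v\le1$. By Lemma 5, every request issued in $[L+G,\ell-G]$ leads to a settled play. An arm with period $p\le L$ has at least $(\ell-2L-2G)/p$ such requests. So the phase contributes at least $\ell v-2L-2G$ to the sum over settled plays. Together with (9), this gives
$$\mathbb E\sum_tX_t\ge(1-\epsilon)e^{-3\epsilon}\,T\underline V-(2L+2G+B+1)\Phi. \tag{10}$$

*Step 4: combining the bounds.* By (1) and (F3),
$$\epsilon^2\ge e^{-L/N}S(1)\ge e^{-L/N}\epsilon,$$
so $L\ge N\ln(1/\epsilon)$. Since $N\ge G/\epsilon$, both $G$ and $B$ are at most $L$. The last term of (10) is therefore $O(KL\epsilon^{-2}\ln L\ln T)$.

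Finally, $\mathrm{OPT}_T\le T$ gives $TY\ge e^{-5\epsilon}(\mathrm{OPT}_T-L)$. Substitute (8) into (10) and use $(1-\epsilon)e^{-12\epsilon}\ge1-13\epsilon$. The two terms of the maximum in (8) give the two terms of the minimum in the theorem. ∎

**Proof of Corollary 2.** For $w(t)=e^{-t/N}$, take
$$\epsilon=\max\big\{C\sqrt{\ln N/N},\ (KN/T)^{1/3}\big\},\qquad L=\big\lceil N\ln\big((N+1)/\epsilon^2\big)\big\rceil,$$
where $C$ is a large constant. If $\epsilon>1/20$, the bound is trivial. Otherwise (1) and $G\le\epsilon N$ hold, and Theorem 3 gives the claim.

For the power law, $N=(\sigma+1)/\alpha$ and
$$\sum_{k\ge L}w(k)\le\frac{\sigma}{\alpha-1}\Big(1+\frac{L-1}{\sigma}\Big)^{1-\alpha}.$$
So (1) holds for some $L$ polynomial in $N/\epsilon$. Take $\epsilon=C_\alpha\sqrt{\ln N/N}$ with $C_\alpha$ large, and let $T\to\infty$. ∎

### A.3 PULSING UNDER FASTER FORGETTING

**Proof of Theorem 4.** Let $M_0=\int w_0$, so that $M=\sigma M_0$. Since $1+S(p)\ge M/p$, every arm has $g_j(p)/p\le2/M$. Hence $V\le2K/M$.

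Consider a cycle of $Q\ge Kn$ rounds in which each arm is played in $n$ consecutive rounds and the other slots are empty. Suppose that
$$n\sum_{k\ge1}w(kQ-n+1)\le1. \tag{11}$$
Then the $i$-th play of a burst has exposure at most $i+1$. The burst earns at least $\sum_{i=1}^n2/(i+1)\ge2\ln(n/2)$. Therefore
$$\liminf_{T\to\infty}\frac{\mathrm{OPT}_T}{TV}\ge\frac MQ\ln\frac n2. \tag{12}$$

For the first claim, fix $\eta>0$ and take $n=\lceil\sigma\rceil$ and $Q=\lceil\eta\sigma\ln\sigma\rceil$. There is a constant $C$ with $w_0(t)\le Ce^{-4t/\eta}$ for all $t$. For large $\sigma$ we have $Q\ge Kn$ and $kQ-n+1\ge kQ/2$. The left side of (11) is then at most $Cn\sum_{k\ge1}\sigma^{-2k}$, which tends to zero. The right side of (12) tends to $M_0/\eta$, and $\eta$ was arbitrary.

For the window, $M=\sigma$. Take $n=\lfloor\sigma/\ln\sigma\rfloor$ and $Q=\sigma+n$, so that $Q\ge Kn$ for large $\sigma$. The left side of (11) is zero, and the right side of (12) is $(1-o(1))\ln\sigma$. ∎

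For the window, the same gap holds against randomized compound arms that draw an arm independently in each round. An arm drawn with probability $x$ earns, in the long run, at most $x\,\mathbb E[2/(1+\mathrm{Bin}(\sigma,x))]\le2/(\sigma+1)$ per round.
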